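# Two Moments Suffice for Model-Free Active Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider best policy identification in discounted Markov decision processes (MDPs) with effective horizon $H$. Russo and Proutiere proposed to guide exploration by an upper bound on the characteristic time, built from gaps and high-order moments of the value function. We show that their bound needs a correction. We replace it with one that uses only the $Q$-function and the first two absolute moments of the temporal-difference (TD) error. The new bound can be smaller than theirs by a factor of order $H^2$, and smaller than that of Al Marjani and Proutiere by a factor of order $H$. It is optimal up to a universal constant in the worst case over MDPs containing any given list of gaps and TD-error laws, within a stated range. When the non-zero transition probabilities are bounded below, it gives a horizon dependence of $H^{5/2}$ in place of $H^3$, and this exponent is tight. A model-free algorithm attains the bound asymptotically.

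## 1 Introduction

The number of samples needed to identify a near-optimal policy is bounded below by an instance-specific *characteristic time* [2, 3]. This time depends on how samples are allocated to state-action pairs, and minimizing it indicates how to explore. The minimization is non-convex and involves the whole transition kernel, so algorithms minimize an explicit upper bound instead.

Russo and Proutiere [1] sought an upper bound whose ingredients can be learned without a model. Their main result, Theorem 4.2, involves the sub-optimality gaps and the $2^k$-th moments of the next-state value. They asked whether one value of $k$ is enough, and left open whether $k=1$ gives a valid bound. Their bound can be of order $H^4$, and it does not improve when the accuracy requirement is relaxed.

We determine the best bound of this kind. The useful extra statistic turns out to be the mean absolute TD error. A pair at which the value typically moves a long way cannot be visited often, under any policy. Estimation errors at such a pair are therefore amplified much less than the horizon suggests.

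We make four contributions. (1) We prove a convex upper bound on the characteristic time that depends on the MDP only through $Q^\star$ and two moments per pair (Theorem 4.2). (2) We prove a matching lower bound for every list of gaps, TD-error laws and sampling weights in a stated range (Theorem 4.4). (3) We show that both the bound of [1] and its $k=1$ version fail as stated, and we obtain the tight exponent $5/2$ (Section 4.3). (4) We give a model-free stopping rule and sampling rule with sample complexity guarantees (Theorem 5.1).

## 2 Related Work

**Bounds on the characteristic time.** The approach originates in bandit problems [4]. Al Marjani and Proutiere [2] gave an explicit upper bound for discounted MDPs, which [3] used under navigation constraints and [1] adapted to model-free learning. There are related relaxations for multiple rewards [6] and for a fixed budget [7]. For linear MDPs, Taupin, Jedra and Proutiere [5] obtained a bound that depends on the sum of the accuracy and the minimum gap. We borrow their argument for this dependence. In episodic MDPs, Kone and Jamieson [8] reach asymptotic optimality by sampling entire models.

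**Variance-dependent sample complexity.** With a generative model, the minimax rate is $|S||A|H^3/\varepsilon^2$ up to logarithms [9, 10], and model-free methods attain it [11]. One factor of $H$ can be replaced by a span [12]. Closest to our per-pair weights are those of Zanette, Kochenderfer and Brunskill [13], which already have a Bernstein form at sub-optimal pairs. None of these bounds decreases when the noise at an optimal pair grows, as ours eventually does. Bounds involving the resolvent of the transition matrix [14] can be finer on a given instance, but they depend on the model.

**Tools.** Our second-moment occupancy bound is a version of the total variance argument [9, 12]. The first-moment bound is a discrete form of Tanaka's formula for local times, which we have not seen used for this problem. Lemma A.3 is a variant of the transportation inequalities of [15], proved by the duality of [16]. Freezing a reference value function is standard in variance reduction [17].

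## 3 Preliminaries

**Markov decision process.** An MDP $\phi$ has finite state and action sets $S$ and $A$ with $|A|\ge2$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A pair $z=(s,a)$ produces a reward $R\in[0,1]$ and, independently, a next state $s'$.

Fix a deterministic optimal policy $\pi^\star$ and write $z_s=(s,\pi^\star(s))$. The gaps are $\Delta(z)=V^\star(s)-Q^\star(z)$, and $\Delta_{\min}=\min_{s,\,a\ne\pi^\star(s)}\Delta(s,a)$. Considering a state of smallest value shows that $\Delta_{\min}\le1$. Let $\Pi^\star_\varepsilon(\phi)$ be the set of stationary, possibly randomized, policies with $\|V^\pi-V^\star\|_\infty\le\varepsilon$.

The TD error at $z$ and its first two absolute moments are
$$X=R+\gamma V^\star(s')-Q^\star(z),\qquad m(z)=\mathbb E_{\phi,z}|X|,\qquad v(z)=\mathbb E_{\phi,z}X^2 .$$
Let $B=1+\gamma(\max V^\star-\min V^\star)\le H$. Then $|X|\le B$, so $v\le Bm$.

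Earlier bounds use three other quantities: the variance $\mathrm{Var}(z)$ of $V^\star(s')$, the deviation $\mathrm{MD}(z)=\|V^\star-\mathbb E_{\phi,z}V^\star(s')\|_\infty$, and
$$M(z)=\sup_{k\ge1}\Big(\mathbb E_{\phi,z}\big(V^\star(s')-\mathbb E_{\phi,z}V^\star(s')\big)^{2^k}\Big)^{2^{-k}}.$$
Note that $v(z)\le\frac14+\gamma^2\mathrm{Var}(z)$.

**Best policy identification and the characteristic time.** Let $\mathrm{KL}_{\phi|\psi}(z)$ be the divergence between the laws of $(R,s')$ at $z$ under $\phi$ and under $\psi$. Following [1], set
$$\mathrm{Alt}_\varepsilon(\phi)=\{\psi:\ \phi\ll\psi,\ \Pi^\star_\varepsilon(\phi)\cap\Pi^\star_\varepsilon(\psi)=\emptyset\}.$$
For a probability vector $\omega$ on $S\times A$, called an allocation, define
$$T_\varepsilon(\omega)^{-1}=\inf_{\psi\in\mathrm{Alt}_\varepsilon(\phi)}\sum_z\omega(z)\,\mathrm{KL}_{\phi|\psi}(z).$$
An algorithm is $(\varepsilon,\delta)$-PAC if it stops at an almost surely finite time $\tau$ and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Such algorithms satisfy $\liminf_{\delta\to0}\mathbb E\tau/\log(1/\delta)\ge\inf_\omega T_\varepsilon(\omega)$ [1, 2].

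## 4 Towards Optimal Model-Free Allocations

We recall the existing bounds, state the new one, and then show that it cannot be improved. Proofs are in the appendix.

### 4.1 Upper bounds on $T_\varepsilon(\omega)$

**Theorem 4.1** ([2]). *If the optimal policy is unique, then*
$$T_0(\omega)\le U_0(\omega):=\max_{z:\Delta(z)>0}\frac{G(z)}{\omega(z)}+\max_s\frac{G^\star}{\omega(z_s)},$$
*where*
$$G(z)=\frac2{\Delta(z)^2}+\max\Big\{\frac{16\mathrm{Var}(z)}{\Delta(z)^2},\ 6\Big(\frac{\mathrm{MD}(z)}{\Delta(z)}\Big)^{4/3}\Big\},$$
$$G^\star=\frac{2H^2}{\Delta_{\min}^2}+\min\Big\{\frac{27H^3}{\Delta_{\min}^2},\ \max_s\max\Big\{\frac{16H^2\mathrm{Var}(z_s)}{\Delta_{\min}^2},\ 6\Big(\frac{H\,\mathrm{MD}(z_s)}{\Delta_{\min}}\Big)^{4/3}\Big\}\Big\}.$$

With $\varphi$ the golden ratio, Theorem 4.2 of [1] asserts that $T_\varepsilon(\omega)$ is at most
$$U(\omega):=\max_{z:\Delta(z)>0}\Big(\frac{2+8\varphi^2M(z)^2}{\omega(z)\Delta(z)^2}+\max_s\frac{(1+\gamma)^2H^2\max\{4,16\gamma^2\varphi^2M(z_s)^2\}}{\omega(z_s)\Delta(z)^2}\Big).$$
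Its $k=1$ version $U_1\le U$ has $\mathrm{Var}$ in place of $M^2$.

Our bound is written in terms of two *effective gaps*. Put $\eta=\varepsilon+\Delta_{\min}$, and define
$$\lambda=\frac{\eta}{2(H+\eta)},\qquad \Delta_1(z)=\max\Big\{\Delta(z),\lambda,\frac{\lambda m(z)}2\Big\},\qquad \Delta_2(z)=\max\Big\{\Delta(z),\lambda,\frac{\lambda v(z)}{2B}\Big\}.$$
Then $\Delta_2\le\Delta_1$. Let $\Sigma$ be the set of vectors $\alpha=(\alpha_0,(\alpha_z)_z)$ with $\alpha_0>0$, $\alpha_z\ge0$ and $\alpha_0+\sum_z\alpha_z=1$. For $\alpha\in\Sigma$, set
$$w_\alpha(z)=\frac2{\Delta_1(z)}\left(\frac{v(z)}{\alpha_z\Delta_1(z)+\alpha_0\Delta_2(z)/3}+B\right).$$

**Theorem 4.2.** *Let $\varepsilon\ge0$ and suppose $\eta>0$. For every $\alpha\in\Sigma$ and every MDP $\psi$ with $\pi^\star\notin\Pi^\star_\varepsilon(\psi)$,*
$$\sum_z w_\alpha(z)\,\mathrm{KL}_{\phi|\psi}(z)\ge1.$$
*Consequently, for every allocation $\omega$,*
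$$T_\varepsilon(\omega)\le W(\omega):=\inf_{\alpha\in\Sigma}\ \max_z\frac{w_\alpha(z)}{\omega(z)}.$$
*The function $W$ is convex. The statement remains true if $B$ is replaced by any larger number, such as $H$.*

The MDP need not be communicating. For $\varepsilon>0$ it may have several optimal policies. Taking $\alpha_0=1$ gives a closed form:
$$W(\omega)\le\tilde W(\omega):=\max_z\frac{w(z)}{\omega(z)},\qquad w(z)=\frac{6v(z)}{\Delta_1(z)\Delta_2(z)}+\frac{2B}{\Delta_1(z)}. \tag{1}$$
The minimum of $\tilde W$ is $\sum_zw(z)$, attained at $\omega\propto w$. Moreover,
$$w(z)\le\frac{6v(z)}{\Delta(z)^2}+\frac{2B}{\Delta(z)},\qquad w(z)\le\frac1{\max\{1,m(z)/2\}}\left(\frac{6\min\{v(z),2B\}}{\lambda^2}+\frac{2B}\lambda\right). \tag{2}$$
The second inequality is an equality at optimal pairs. The division by $m(z)$ is the main gain.

**Proposition 4.3.** *Suppose the optimal policy is unique.*

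1. *$\tilde W\le16\,U_0$.*
2. *If $\gamma\ge0.95$, then $\tilde W(\omega)\le U_1(\omega)+\max_{z:\Delta(z)>0}\dfrac{2B}{\omega(z)\Delta(z)}$.*
3. *Suppose that $\gamma\ge0.95$ and that alternatives must have the same transition supports as $\phi$. At sub-optimal pairs, $w(z)$ may then be replaced by $\min\{w(z),(\frac32+6M(z)^2)/\Delta(z)^2\}$, and the resulting bound is at most $U$.*

### 4.2 Optimality of the bound

For a set $Z$ of pairs, let $T^Z_\varepsilon\le T_\varepsilon$ be the characteristic time when alternatives may differ from $\phi$ only on $Z$. Let $W_Z(\omega)=\inf_\alpha\max_{z\in Z}w_\alpha(z)/\omega(z)$. Theorem 4.2 gives $T^Z_\varepsilon\le W_Z$ in every MDP. In the worst case the reverse inequality also holds, even when the entire law of each TD error is prescribed.

**Theorem 4.4.** *There is a universal constant $c>0$ with the following property. Fix $\gamma$, $B\in[2,H/2]$, $\Delta_{\min}\in(0,1/8]$ and $\varepsilon\ge0$ with $\eta\le B/700$. Let $Z$ be a non-empty finite set. For each $z\in Z$, fix*

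- *a centered, finitely supported law $\nu_z$ on $[-B/8,B/8]$;*
- *a gap $\Delta(z)\in\{0\}\cup[\Delta_{\min},B/700]$;*
- *a weight $\bar\omega(z)>0$.*

*Then there is a communicating MDP with a unique optimal policy and these values of $\gamma,B,\Delta_{\min}$, in which each $z\in Z$ is a pair with gap $\Delta(z)$ and TD-error law $\nu_z$, and*
$$c\,W_Z(\omega)\le T^Z_\varepsilon(\omega)\le W_Z(\omega)$$
*for every allocation $\omega$ whose restriction to $Z$ is a positive multiple of $\bar\omega$.*

**Corollary 4.5.** *Let $f(z)\in(0,\infty)$ be any function of the gap at $z$, the law of the TD error at $z$, and $(\gamma,B,\Delta_{\min},\varepsilon)$. Suppose that $T_\varepsilon(\omega)\le\max_zf(z)/\omega(z)$ for all $\omega$ and all communicating MDPs with a unique optimal policy. Then $f\ge c\,w$ throughout the range of Theorem 4.4.*

This settles the choice of moments raised in [1]. In this range, once $m$ and $v$ are known, no further statistic of the TD error can lower a valid per-pair weight by more than a constant factor.

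### 4.3 Examples on tabular MDPs

**The bounds $U$ and $U_1$ need a correction.** Take a deterministic chain on $\{1,\dots,100\}$ with $\gamma=0.99$. Action *right* moves to $\min\{s+1,100\}$ and pays $1/2$, except at state 100, where it pays 1. Action *left* moves to $\max\{s-1,1\}$ and pays 0. Then $V^\star(s)=50+50\gamma^{100-s}$ and $M\equiv0$, so $U=U_1$.

For $z=(1,\textit{left})$ we have $\frac12<\Delta(z)<\frac34$. Also $V^\star(100)-V^\star(1)>25$. Let $\psi$ send $z$ to state 100 with probability $1/32$. Since $25\gamma/32>3/4$, we have $\psi\in\mathrm{Alt}_0(\phi)$, and its divergence at $z$ is $\log(32/31)\le1/31$. Hence $\omega(z)T_0(\omega)\ge31$. However, as $\omega(z)\to0$ with the other weights bounded below, $\omega(z)U(\omega)\to2/\Delta(z)^2<8$.

The proof in [1] drops the remainder of a nested radical. That remainder need not vanish when $\psi$ has transitions that $\phi$ lacks. Requiring equal supports removes this objection to $U$, and Proposition 4.3(3) then applies. It does not rescue $U_1$: give $z$ a sufficiently small positive probability of reaching state 100 under $\phi$, and the violation persists.

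**A gain of order $H$ over $U_0$ and $H^2$ over $U$.** Take two states at which action 0 is a self-loop, with rewards 1 and $1/2$. There, action 1 pays $1/4$ less and moves to a uniform state with probability $H^{-2}$, staying put otherwise. At each of the remaining $|S|-2\ge1$ states, both actions move to one of the first two states by a fair coin, with rewards $1/2$ and $1/4$.

As $H\to\infty$, we have $\Delta_{\min}\to1/4$, and the coin pairs have $m\asymp M\asymp H$ and $v\asymp H^2$. Therefore
$$\inf\tilde W=O(|S|H^2),\qquad \inf U_0=\Omega(|S|H^3),\qquad \inf U=\Omega(|S|H^4).$$

**MDPs without rare transitions.** RiverSwim and gridworlds with a fixed slip probability belong to the following class. The learner need not know $p$, and the alternatives are unrestricted.

**Corollary 4.6.** *If $\eta\le1$ and all non-zero transition probabilities of $\phi$ are at least $p$, then*
$$\inf_\omega T_\varepsilon(\omega)\le\sum_zw(z)\le\frac{312\,|S||A|H^2\sqrt B}{\sqrt p\,\eta^2}\le\frac{312\,|S||A|H^{5/2}}{\sqrt p\,\eta^2}.$$
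*Conversely, let $1/H\le p\le1/4$ and let $\Delta_{\min}>0$ be small enough. Then some communicating two-action MDP in this class satisfies*
$$\inf_\omega T_0(\omega)\ge\frac{10^{-4}\,|S|H^{5/2}}{\sqrt p\,\Delta_{\min}^2}.$$

## 5 A Model-Free Active Exploration Algorithm

An upper bound on $T_\varepsilon$ does not by itself yield an algorithm. We now give one that stores $O(|S||A|)$ numbers.

**Sampling rule for a generative model.** Run $Q$-learning from $Q_0=0$, with step size $1/i$ at the $i$-th visit to a pair. For each pair, keep running averages of the absolute and squared TD errors. Substituting these estimates in (1) and normalizing gives an allocation $\hat\omega_t$. Take $\hat\omega_t$ uniform while the estimate is undefined. At time $t$, draw a uniform pair with probability $t^{-1/2}$, and otherwise draw from $\hat\omega_t$.

**Stopping rule.** This rule can be combined with any sampling rule, including one that follows a single trajectory, and with any adapted estimates $Q_t\in[0,H]^{S\times A}$. Let $\ell=\log(1/\delta)\ge2$, $L=|S||A|$, and $t_j=\lceil\ell^{4^j/2}\rceil$ for $j\ge0$. Epoch $j$ consists of the times in $(t_j,t_{j+1}]$.

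1. Freeze $Q=Q_{t_j}$ and $V=\max_aQ(\cdot,a)$. From $Q$, compute a greedy policy $\pi$, the gaps and $\lambda$. Let $B$ be the length of the smallest interval containing all $Q(z)$ and all $r+\gamma V(s)$ with $r\in[0,1]$.
2. For each $z$, keep the number $n(z)$ of samples in the epoch and the averages $\overline X_z$, $\overline{|X|}_z$, $\overline{X^2_z}$, where $X=R+\gamma V(s')-Q(z)$.
3. Set $m(z)=\overline{|X|}_z$. Let $v(z)$ be $\overline{X^2_z}$ rounded up to a positive multiple of $B^2/n(z)$. Let $\hat W$ be the function $W$ built from these values.
4. Put $\zeta=\max_z\big(|\overline X_z|+B/n(z)\big)$, $x=\ell+j+1+\sum_z\log(12n(z)^3)$, and $\beta=x+\sqrt{2Lx}+L$.
5. Stop and return $\pi$ as soon as all counts and $\lambda$ are positive and $\beta\,\hat W(n)<1-2\zeta/\lambda$.

**Theorem 5.1.**

1. *For every sampling rule, the probability of stopping with a policy outside $\Pi^\star_\varepsilon(\phi)$ is at most $\delta$.*
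2. *Let $\eta>0$, and let the sampling rule and $(Q_t)$ not depend on $\delta$. Suppose that almost surely $Q_t\to Q^\star$ and the sampling frequencies converge to an allocation $\omega$ with positive entries. Then almost surely $\tau<\infty$ and $\limsup_{\delta\to0}\tau/\log(1/\delta)\le W(\omega)$.*
3. *If $\eta>0$, the sampling rule above meets these conditions with $\omega\propto w$. Hence $\limsup_{\delta\to0}\tau/\log(1/\delta)\le\sum_zw(z)$ almost surely.*

## 6 Conclusions

The gaps and the first two absolute moments of the TD errors determine the worst-case characteristic time up to a constant. The first absolute moment limits how often a pair can be visited, and this gives the exponent $5/2$ when there are no rare transitions. The same statistics suffice for a model-free stopping rule.

# Appendix

**Limitations.** Theorem 4.4 is a worst-case statement over MDPs that contain the prescribed pairs along with auxiliary states. On a particular MDP, $T_\varepsilon$ can be much smaller than $W$. The constant $c$ is very small and has not been optimized. The bound on $\tau$ is asymptotic and almost sure, and we do not bound $\mathbb E\tau$. We report no experiments.

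## A Proofs

We first prove a deterministic certificate, which gives both Theorem 4.2 and Theorem 5.1. Two technical lemmas are deferred to A.7.

### A.1 Preliminaries

Consider a policy run from $s_0$ in an MDP $\psi$. Its *occupancy* is $d(z)=\sum_{t\ge0}\gamma^t\,\mathbb P((s_t,a_t)=z)$. It has total mass $H$, and telescoping gives, for every $f:S\to\mathbb R$,
$$\sum_{z=(s,a)}d(z)\big(\gamma\,\mathbb E_{\psi,z}f(s')-f(s)\big)=-f(s_0). \tag{3}$$

In Lemmas A.1 and A.2, $Q\in[0,H]^{S\times A}$ and $m,v\ge0$ are arbitrary tables. Let $V=\max_aQ(\cdot,a)$, let $\pi$ be a deterministic greedy policy, and let $\Delta$ and $\Delta_{\min}$ be the gaps of $Q$. Let $I$ be a closed interval of length $B$ containing all $Q(z)$ and all $r+\gamma V(s)$ with $r\in[0,1]$. Define $\eta,\lambda,\Delta_1,\Delta_2,w_\alpha$ from these data, assume $\eta>0$, and put $X=R+\gamma V(s')-Q(z)$.

Taking $f=V$ in (3), a policy $\pi'$ with occupancy $d$ satisfies
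$$V^{\pi'}_\psi(s_0)-V(s_0)=\sum_zd(z)\big(\mathbb E_{\psi,z}X-\Delta(z)\big). \tag{4}$$

Call a table $\rho\ge0$ *admissible* for $\psi$ if, for all $z$,
$$|\mathbb E_{\psi,z}X|\le\rho(z),\qquad \mathbb E_{\psi,z}|X|\ge m(z)-\rho(z),\qquad \frac{\mathbb E_{\psi,z}X^2}{2B}\ge\frac{v(z)}{2B}-\rho(z).$$

**Lemma A.1.** *If $\rho$ is admissible for $\psi$, every occupancy $d$ in $\psi$ satisfies*
$$\max_z\frac{d(z)m(z)}2\le H+2\langle d,\rho\rangle,\qquad \frac{\langle d,v\rangle}{2B}\le H+2\langle d,\rho\rangle.$$

*Proof.* Let $\Phi:\mathbb R\to\mathbb R$ be convex, non-increasing and 1-Lipschitz, and put
$$J(z)=\mathbb E_{\psi,z}\Phi(Q(z)+X)-\Phi(Q(z)).$$
Since $Q(z)+X=(1-\gamma)HR+\gamma V(s')$, convexity and monotonicity give
$$\Phi(Q(z)+X)\le(1-\gamma)\Phi(0)+\gamma\Phi(V(s')).$$
Also $\Phi(Q(z))\ge\Phi(V(s))$. Applying (3) to $f=\Phi\circ V$ yields
$$\langle d,J\rangle\le\Phi(0)-\Phi(V(s_0))\le H. \tag{5}$$

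Fix a pair $z_0$ and take $\Phi(y)=(Q(z_0)-y)_+$. By Jensen's inequality, $J(z)\ge-\rho(z)$ for every $z$. At $z_0$,
$$J(z_0)=\tfrac12\,\mathbb E_{\psi,z_0}(|X|-X)\ge m(z_0)/2-\rho(z_0).$$
So (5) gives the first claim.

Next take $\Phi(y)=(\max I-y)^2/(2B)$ on $I$, extended with slope $-1$ to the left and slope 0 to the right. Both $Q(z)$ and $Q(z)+X$ lie in $I$, so
$$J(z)=\Phi'(Q(z))\,\mathbb E_{\psi,z}X+\frac{\mathbb E_{\psi,z}X^2}{2B}\ge\frac{v(z)}{2B}-2\rho(z).$$
Now (5) gives the second claim. ∎

### A.2 Upper bound on $T_\varepsilon(\omega)$

**Lemma A.2.** *Let $K\ge0$ be a finite table and let $\zeta\ge0$. Suppose that $\rho=\sqrt{2vK}+BK+\zeta$ is admissible for $\psi$, and that $\pi\notin\Pi^\star_\varepsilon(\psi)$. Then $\langle w_\alpha,K\rangle\ge1-2\zeta/\lambda$ for every $\alpha\in\Sigma$.*

*Proof.* Let $\pi'$ be a deterministic optimal policy of $\psi$. Let $s_0$ maximize $u=V^{\pi'}_\psi-V^\pi_\psi$, so that $u(s_0)>\varepsilon$. If $\pi'(s_0)=\pi(s_0)$, then $u(s_0)\le\gamma u(s_0)$, which is impossible. Hence the two policies differ at $s_0$.

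Let $\mu$ be the sum of the occupancies of $\pi$ and $\pi'$ in $\psi$ from $s_0$, and put $E=\langle\mu,\rho\rangle$. The gaps vanish along $\pi$, so (4) gives
$$\varepsilon+\langle\mu,\Delta\rangle<E.$$
The first step of $\pi'$ gives $\langle\mu,\Delta\rangle\ge\Delta_{\min}$. Thus $E>\eta$, and so $\lambda(2H+2E)\le E$.

Add the bounds of Lemma A.1 for the two policies and multiply by $\lambda$. Together with $\sum_z\mu(z)=2H$, this gives
$$\max_z\frac{\lambda\mu(z)m(z)}2\le E,\qquad \frac{\lambda\langle\mu,v\rangle}{2B}\le E,\qquad \lambda\sum_z\mu(z)\le E,\qquad \langle\mu,\Delta\rangle\le E.$$
Therefore $\mu(z)\Delta_1(z)\le E$ for each $z$, and $\langle\mu,\Delta_2\rangle\le3E$. It follows that $h(z)=\alpha_z\Delta_1(z)+\alpha_0\Delta_2(z)/3$ satisfies $\langle\mu,h\rangle\le E$.

Using $\sqrt{2vK}\le h/2+vK/h$, we obtain
$$E=\langle\mu,\rho\rangle\le\frac E2+\sum_z\frac E{\Delta_1(z)}\Big(\frac{v(z)}{h(z)}+B\Big)K(z)+\frac{\zeta E}\lambda. \tag{6}$$
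Divide by $E/2$. ∎

**Proof of Theorem 4.2.** Take $Q=Q^\star$, $\pi=\pi^\star$, the true moments $m,v$, and $K=\mathrm{KL}_{\phi|\psi}$. Since $w_\alpha>0$, we may assume that $K$ is finite.

The functions $x$, $|x|$ and $x^2/(2B)$ are 1-Lipschitz on $I-Q(z)\subset[-B,B]$ and vanish at 0. Applied to $X$, each takes values in an interval of length $B$ and has variance at most $v(z)$ under $\phi$. By Lemma A.3, $\sqrt{2vK}+BK$ is admissible for $\psi$. Lemma A.2 with $\zeta=0$ gives $\langle w_\alpha,K\rangle\ge1$. Nothing here requires $I$ to be minimal.

Every $\psi\in\mathrm{Alt}_\varepsilon(\phi)$ has $\pi^\star\notin\Pi^\star_\varepsilon(\psi)$. For positive $\omega$, we get $1\le\langle\omega,K\rangle\max_zw_\alpha(z)/\omega(z)$, so $T_\varepsilon(\omega)\le W(\omega)$. For other $\omega$, $W(\omega)=\infty$.

Finally, $1/(xy)$ is convex for $x,y>0$. Hence $w_\alpha(z)/\omega(z)$ is jointly convex in $(\alpha,\omega)$, and $W$ is convex. ∎

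### A.3 Proof of Proposition 4.3

(1) At a sub-optimal pair, $6v/\Delta^2\le G$ and $\Delta\le B\le1+2\mathrm{MD}$. If $\mathrm{MD}\le1$, then $2B/\Delta\le2(B/\Delta)^2\le18/\Delta^2$. Otherwise $2B/\Delta\le2(3\mathrm{MD}/\Delta)^{4/3}$. In both cases, (2) gives $w\le10G$.

At an optimal pair, use $1/\lambda\le2(H+1)/\Delta_{\min}\le4H/\Delta_{\min}$ and $B\le H$ in (2):
$$w\le\frac{H^2}{\Delta_{\min}^2}\big(32+96\min\{\mathrm{Var},2H\}\big)\le16G^\star.$$

(2) At a sub-optimal pair, $6v\le2+8\varphi^2\mathrm{Var}$. At an optimal pair, put $u=\gamma^2\mathrm{Var}$. Since $H\ge20$, we have $1/\lambda\le2.1H/\Delta_{\min}$, and so
$$\frac{w\,\Delta_{\min}^2}{H^2}\le11+27u\le3.8\,(3+10u)\le(1+\gamma)^2\max\{4,16\varphi^2u\}.$$
Compare with the term of $U_1$ at a pair with gap $\Delta_{\min}$.

(3) Write $K=K_R+K_P$ for the reward and transition divergences. With equal supports, a 1-Lipschitz function of $X$ varies by at most 1 in $R$ and by at most $2\gamma M$ in $s'$. By Pinsker's inequality, its mean changes by at most
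$$\sqrt{K_R/2}+2\gamma M\sqrt{K_P/2}\le\sqrt{2\bar vK},\qquad \bar v=\tfrac14+M^2.$$
We may therefore take $\rho(z)=\sqrt{2\bar v(z)K(z)}$ at any chosen pairs. The form of $\rho$ enters Lemma A.2 only in (6). With $\alpha_0=1$, the weight of a chosen pair becomes $6\bar v/(\Delta_1\Delta_2)\le(\frac32+6M^2)/\Delta^2$. The comparison with $U$ follows as in (2). ∎

### A.4 Proof of Theorem 4.4

Only the lower bound remains. By homogeneity, assume $\omega=\bar\omega$ on $Z$, and write $W_Z=W_Z(\omega)$. A fraction with positive numerator and denominator $v(z)=0$ is read as $+\infty$.

**Step 1: selecting the pairs.** We find a probability vector $\sigma$, with support $Z'\subset Z$, such that
$$\Delta_2(z)\le6\sigma_z\Delta_1(z)\ \text{ on }Z',\qquad \sum_{z\in Z'}\omega(z)\min\Big\{\frac{\sigma_z^2\Delta_1(z)^2}{v(z)},\frac{\sigma_z\Delta_1(z)}B\Big\}\le\frac8{W_Z}. \tag{7}$$
If some $z$ has $2B/(\Delta_1(z)\omega(z))\ge W_Z/2$, take $\sigma_z=1$. Otherwise put
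$$u_z=\frac{2v(z)}{\Delta_1(z)^2\omega(z)},\qquad Z_1=\Big\{z\in Z:\ \frac{u_z\Delta_1(z)}{\Delta_2(z)}\ge\frac{W_Z}{12}\Big\}.$$

We claim that $\sum_{Z_1}u\ge W_Z/4$. If not, take $\alpha_0=1/2$ and $\alpha_z=u_z/(2\sum_{Z_1}u)$ on $Z_1$, or $\alpha_0=1$ if $Z_1$ is empty. The variance term of $w_\alpha(z)/\omega(z)$ is at most $2\sum_{Z_1}u$ on $Z_1$, and at most $6u_z\Delta_1(z)/\Delta_2(z)$ on $Z\setminus Z_1$. Both are below $W_Z/2$, which contradicts the definition of $W_Z$.

Let $Z'\subset Z_1$ be minimal under inclusion with $\Gamma=\sum_{Z'}u\ge W_Z/4$, and set $\sigma_z=u_z/\Gamma$. Either $Z'$ is a singleton or $\Gamma<W_Z/2$. In both cases the first part of (7) holds. The sum in (7) is at most $2\sum_{Z'}\sigma_z^2/u_z=2/\Gamma\le8/W_Z$.

**Step 2: the MDP.** Put $Y=(B-1)/2\ge B/4$. We give each state a *level* $y(s)\in[-Y,Y]$, and each pair a transition law and a gap, subject to
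$$|y(s)-\Delta(z)-\mathbb E_zy(s')|\le\tfrac14. \tag{8}$$
Action 0 always has gap 0, and actions 1 and 2 have positive gaps. The rewards are deterministic:
$$r(z)=\frac12+\frac{y(s)}{H-1}+y(s)-\Delta(z)-\mathbb E_zy(s').$$
They lie in $[0,1]$, because $Y\le(H-1)/4$. Bellman's equation then shows that $V^\star=H/2+y/\gamma$ and that the gaps are as prescribed. The TD error is $y(s')-\mathbb E_zy(s')$.

Partition $[0,B/8]$ into intervals of lengths $\sigma_zB/8$ for $z\in Z'$, and let $y_z$ be their midpoints. Set $y_z=0$ for $z\in Z\setminus Z'$. Let $\mathcal J$ be the convex hull of the midpoints, and define
$$\Psi(y)=\sum_{z\in Z'}\sigma_z|y-y_z|.$$
This function attains its minimum at $y_{z_0}$ for some $z_0\in Z'$. The states are as follows.

- **Marked states.** For $z\in Z$, the state $s_z$ has level $y_z$. The pair $z$ is action 0 at $s_z$ if $\Delta(z)=0$. Otherwise it is action 1, and action 0 is a self-loop. The pair $z$ leads to the relay of level $y_z-\Delta(z)+X$, where $X\sim\nu_z$.
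- **Relays.** These are separate states, indexed by their levels. A relay at distance more than $1/4$ from $\mathcal J$ is *far*, and action 0 moves to the relay $1/4$ closer to $\mathcal J$. Any other relay is *near*. There, let $\bar y$ be the projection of its level on $\mathcal J$. Action 0 moves to the at most two states $s_z$, $z\in Z'$, whose levels are adjacent to $\bar y$, with mean level $\bar y$. We include the levels $y_z-\Delta(z)+x$ for $x\in\operatorname{supp}\nu_z\cup\{B/8\}$, and the finitely many relays reached from them.
- **A decision state and a safe state.** The states $o$ and $o'$ both have level $y_{z_0}+3\eta$. At $o$, action 0 leads to $o'$, while actions 1 and 2 lead to $s_{z_0}$ with gap $3\eta$. At $o'$, action 0 is a self-loop.
- **Two extreme states.** These have levels $\pm Y$. Actions 0 and 1 are self-loops, the latter with gap $\Delta_{\min}$.

Every remaining action is a *reset*. It has gap $1/8$, moves to a uniform state with probability $1/(16H)$, and otherwise stays put.

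All levels lie in $[-Y,Y]$, and (8) holds. The resets make the MDP communicating, and $B$ and $\Delta_{\min}$ have the required values.

**Step 3: the alternative.** For $z\in Z'$, set
$$g_z=2+4\sigma_zm(z)+\frac{64v(z)}B,\qquad e_z=2\Delta(z)+\frac{32\eta g_z}H.$$
Since $g_z\le2+3B/2\le5H/4$, we have $e_z\le2\Delta(z)+40\eta\le B/16$. By (7),
$$\lambda g_z\le8\sigma_z\Delta_1(z)+130\Delta_2(z)\le788\,\sigma_z\Delta_1(z).$$
As $\eta/H\le3\lambda$, it follows that $e_z\le C\sigma_z\Delta_1(z)$ with $C=76000$.

Define $\psi$ by replacing $\nu_z$, for $z\in Z'$, with the following law $\nu_z'$.

- If $v(z)\ge Be_z$, let $\nu'_z$ have density $1+e_zx/v(z)$ with respect to $\nu_z$. Here $|e_zx/v(z)|\le1/8$. Since $-\log(1+t)\le-t+t^2$ on this range, the divergence is at most $e_z^2/v(z)$.
- Otherwise let $\nu_z'=(1-8e_z/B)\nu_z+(8e_z/B)\delta_{B/8}$. The divergence is at most $-\log(1-8e_z/B)\le16e_z/B$.

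In both cases $\nu_z\ll\nu'_z$, and $\nu'_z$ has mean $e_z$. The mean of any 1-Lipschitz function $f$ changes by at most $e_z$. Indeed, the change is $\frac{e_z}{v(z)}\mathbb E[X(f(X)-f(0))]$ in the first case and $\frac{8e_z}B\mathbb E[f(B/8)-f(X)]$ in the second.

In both cases the divergence is at most $16\min\{e_z^2/v(z),e_z/B\}$. So (7) gives
$$\sum_z\omega(z)\,\mathrm{KL}_{\phi|\psi}(z)\le128C^2/W_Z. \tag{9}$$

**Step 4: the value gained.** In $\psi$, start from $s_{z_0}$. Play $z$ at $s_z$ for $z\in Z'$, and action 0 elsewhere. Let $d_z$, $d_{\rm near}$ and $d_{\rm far}$ be the discounted times spent at $s_z$, at near relays and at far relays. They sum to $H$. Each visit to a near relay follows its own visit to a marked state, so $d_{\rm near}\le\sum_zd_z$.

To bound $d_{\rm far}$, consider the expected one-step change of $\Psi$. It is $-1/4$ at a far relay. It is at most 0 at a near relay, because $\Psi$ is affine between consecutive midpoints and $\Psi(\bar y)\le\Psi(y)$.

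For a marked state, let $F_z(t)=\mathbb E_{\nu_z}|X-t|-|t|$. This equals $2\mathbb E(X-t)_+$ for $t\ge0$ and $2\mathbb E(t-X)_+$ for $t\le0$. Thus $F_z$ is non-negative and decreases away from 0, with $F_z(0)=m(z)$ and $\int F_z=v(z)$. For $z'\ne z$, compare $F_z(y_{z'}-y_z)$ with the values of $F_z(\cdot-y_z)$ on the half of the interval of $z'$ that faces $y_z$. These halves are disjoint and have lengths $\sigma_{z'}B/16$. Hence
$$\mathbb E_{\nu_z}\Psi(y_z+X)-\Psi(y_z)=\sum_{z'\in Z'}\sigma_{z'}F_z(y_{z'}-y_z)\le\sigma_zm(z)+\frac{16v(z)}B.$$
Since $\Psi$ is 1-Lipschitz, the expected change at $s_z$ in $\psi$ exceeds this by at most $\Delta(z)+e_z\le\frac32e_z$.

Write $\Psi_t$ for the value of $\Psi$ at time $t$. The process starts at a minimizer, so
$$\sum_t\gamma^t(\Psi_{t+1}-\Psi_t)=(1-\gamma)\sum_t\gamma^t\Psi_{t+1}-\Psi_0\ge0.$$
Taking expectations gives $d_{\rm far}\le\sum_zd_z(g_z-2+6e_z)$. Therefore
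$$H\le\sum_zd_z(g_z+6e_z)\le\Big(\frac H{32\eta}+6\Big)\sum_zd_ze_z\le\frac H{16\eta}\sum_zd_ze_z.$$
By (4),
$$V^\star_\psi(s_{z_0})-V^\star_\phi(s_{z_0})\ge\sum_zd_z\big(e_z-\Delta(z)\big)\ge\tfrac12\sum_zd_ze_z\ge8\eta.$$

**Step 5: $\psi$ is confusing.** At $o'$, a reset loses at least $\frac18-\frac1{32}$ in reward and gains at most $\frac1{16}$ in continuation value. So action 0 remains optimal at $o'$ in $\psi$, and $Q^\star_\psi(o,0)=V^\star_\phi(o)$. Since $H\ge4$, we have $\gamma\ge3/4$, and Step 4 gives
$$Q^\star_\psi(o,1)\ge V^\star_\phi(o)-3\eta+8\gamma\eta\ge V^\star_\phi(o)+3\eta.$$

A policy loses at $o$ at least the mean gap of its first action. An $\varepsilon$-optimal policy therefore plays action 0 at $o$ with probability above $2/3$ in $\phi$, and below $1/3$ in $\psi$. Hence $\psi\in\mathrm{Alt}_\varepsilon(\phi)$, and (9) proves the theorem with $c=1/(128C^2)$. ∎

**Proof of Corollary 4.5.** Let $Z$ consist of $N\ge3\Delta_1/\Delta_2$ copies of the given gap and law, with equal weights. For each $\alpha\in\Sigma$, some $z\in Z$ has $\alpha_z\le(1-\alpha_0)/N$, and then $w_\alpha(z)\ge w(z)$.

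In the MDP of Theorem 4.4, take $\omega\propto f$, which is constant on $Z$. For $z\in Z$ we obtain
$$c\,w(z)/\omega(z)\le c\,W_Z(\omega)\le T_\varepsilon(\omega)\le f(z)/\omega(z).\qquad∎$$

### A.5 Proof of Corollary 4.6

**Upper bound.** Let $X'=\gamma(V^\star(s')-\mathbb EV^\star(s'))$. By Jensen's inequality, $\mathbb E|X'|\le m$. So $|X'|\le m/p$ almost surely, and
$$v\le\tfrac14+m^2/p\le(5/p)\max\{1,m/2\}^2.$$
Insert $\min\{v,2B\}\le\sqrt{2Bv}$ and $1/\lambda\le4H/\eta$ in (2). This gives
$$w\le\frac{96H^2\sqrt{10B/p}}{\eta^2}+\frac{8BH}\eta\le\frac{312H^2\sqrt{B/p}}{\eta^2}.$$

**Lower bound.** Let $n=\lceil7\sqrt{pH}\rceil\le8\sqrt{pH}$ and $\vartheta=2\pi/n$. The states are the cycle $\mathbb Z_n$ and one further state $o$.

Action 0 is a self-loop at $o$. On the cycle it moves to each neighbor with probability $p$, and otherwise stays put. Action 1 has gap $\Delta_{\min}$. It moves from $o$ to $0$ and from $0$ to $o$, and is a self-loop elsewhere. Choose deterministic rewards so that
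$$V^\star(o)=H/2,\qquad V^\star(i)=H/2+(H/8)\sin(\vartheta i).$$

The functions $\sin(\vartheta i)$ and $\cos(\vartheta i)$ are eigenvectors of the walk, with eigenvalue $\xi\ge1-p\vartheta^2\ge1-1/H$. Thus $1-\gamma\xi\le2/H$. The rewards of action 0 lie in $[\frac14,\frac34]$, and those of action 1 lie in $[\frac38-\Delta_{\min},\frac58]$.

To define $\psi$, modify action 0 at each cycle state by shifting probability $\theta=4n\Delta_{\min}/H^2$ from the neighbor of lower value to the other neighbor. Since $\sin\vartheta\ge4/n$,
$$\mathbb E_{\psi,(i,0)}X=\gamma\theta\,\frac H4\sin\vartheta\,|\cos(\vartheta i)|\ge\gamma\theta\,\frac Hn\cos(\vartheta i).$$

Let $d$ be the occupancy of $\pi^\star$ in $\psi$ from state 0. As $\Delta_{\min}\to0$, the sum $\sum_id(i,0)\cos(\vartheta i)$ tends to $1/(1-\gamma\xi)\ge H/2$. By (4), $Q^{\pi^\star}(o,1)$ increases by at least $(2\gamma^2-o(1))\Delta_{\min}$. This exceeds $\Delta_{\min}$, since $\gamma\ge3/4$. The value of $\pi^\star$ at $o$ is unchanged, so $\psi\in\mathrm{Alt}_0(\phi)$.

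The divergence at any pair is at most $-p\log(1-\theta^2/p^2)\sim\theta^2/p$. Uniformly in $\omega$,
$$T_0(\omega)\ge(1-o(1))\frac{H^3}{1024\,\Delta_{\min}^2}.$$
The claim follows from $|S|\le9\sqrt{pH}$. ∎

### A.6 Proof of Theorem 5.1

(1) Condition on the history up to $t_j$. The samples of epoch $j$ can be realized as initial segments of independent i.i.d. sequences, one for each pair.

Fix a vector $n$ of positive counts. Let $K(z)\ge0$ be the smallest number for which the empirical means of $X$, $|X|$ and $X^2/(2B)$ at $z$ are all within $\sqrt{2v(z)K(z)}+BK(z)$ of their expectations. There are $n(z)$ possible values of $v(z)$. Lemma A.4 and a union bound give
$$\mathbb P\big(n(z)K(z)>y\big)\le6n(z)e^{-y}\qquad(y>0).$$

The $K(z)$ are independent. So $\sum_z\big(n(z)K(z)-\log(6n(z))\big)$ is stochastically dominated by a sum of $L$ independent standard exponentials, which has the law of $\frac12\chi^2_{2L}$. That sum exceeds $L+\sqrt{2Ly}+y$ with probability at most $e^{-y}$ [19, Lemma 1].

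Take $y=\ell+(j+1)\log2+\sum_z\log\big(n(z)(n(z)+1)\big)$ and sum over $j$ and $n$. With probability at least $1-\delta$, we have $\langle n,K\rangle\le\beta$ for all epochs and all count vectors.

By construction, $\sqrt{2vK}+BK+\zeta$ is admissible for the true MDP. The term $B/n(z)$ in $\zeta$ covers the rounding of $v$. If $\pi$ is not $\varepsilon$-optimal, Lemma A.2 gives, on the above event,
$$1-2\zeta/\lambda\le\hat W(n)\langle n,K\rangle\le\beta\,\hat W(n).$$
So the rule does not stop with this policy.

(2) Consider the statistics computed from the reference $Q_u$ and the samples in $(u,t]$, where $u\to\infty$ and $u/t\to0$. Replacing $Q_u$ with $Q^\star$ changes each $X$ by at most $2\|Q_u-Q^\star\|_\infty$, and the first $u$ samples have vanishing weight.

By the strong law, there is one event of probability one on which the following holds along every such sequence: $n/t\to\omega$, $\zeta\to0$, and $m,v,\Delta,\lambda,B$ tend to their true values. For fixed $\alpha$, the weights are continuous in these quantities. Hence $\limsup t\,\hat W(n)\le W(\omega)$.

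For fixed $\delta$, take $(u,t)=(t_j,t_{j+1})$ and let $j\to\infty$. Then $\beta=o(t)$, so $\tau<\infty$.

Next fix $b>W(\omega)$, take $(u,t)=(t_0,\lceil b\ell\rceil)$, and let $\delta\to0$. Eventually $t$ lies in epoch 0, and $\beta/t\to1/b$. The stopping condition then holds at time $t$. Let $b$ decrease to $W(\omega)$.

(3) By the conditional Borel–Cantelli lemma, every pair is sampled infinitely often. Discounted $Q$-learning converges almost surely when the step sizes at each pair have infinite sum and uniformly bounded sum of squares [18]. Thus $Q_t\to Q^\star$, and the iterates stay in $[0,H]^{S\times A}$.

The running averages then converge to $m$ and $v$, so $\hat\omega_t\to w/\sum_zw(z)$. By the strong law for bounded martingale differences, the sampling frequencies have the same limit. ∎

### A.7 Technical lemmas

Both lemmas use the following consequence of the power series of the logarithm:
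$$\log(1-u)\ge-u-\frac{u^2}{2(1-\theta B)}\qquad\text{for }|u|\le\theta B<1. \tag{10}$$

**Lemma A.3.** *Let $f$ take values in an interval of length $B$. Let $P,P'$ be laws with $\mathrm{Var}_Pf\le v$ and $\mathrm{KL}(P,P')=K<\infty$. Then $|\mathbb E_{P'}f-\mathbb E_Pf|\le\sqrt{2vK}+BK$.*

*Proof.* Center $f$ under $P$, so that $|f|\le B$. For $0<\theta<1/B$, the Donsker–Varadhan inequality gives
$$\mathbb E_P\log(1-\theta f)\le K+\log\mathbb E_{P'}(1-\theta f)\le K-\theta\,\mathbb E_{P'}f.$$
Write $1/\theta=B+t$. By (10), $\mathbb E_{P'}f\le BK+tK+v/(2t)$. Take the infimum over $t>0$, and repeat with $-f$. ∎

**Lemma A.4.** *Let $X_1,\dots,X_n$ be i.i.d. in $[-B,B]$, and let $|f(x)|\le|x|$ on this interval. Denote empirical means by bars. For fixed $v,y>0$,*
$$\mathbb P\Big(\overline{X^2}\le v\ \text{ and }\ \mathbb Ef(X)-\overline{f(X)}>\sqrt{2vy/n}+By/n\Big)\le e^{-y}.$$

*Proof.* Let $1/\theta=B+t$ with $t=\sqrt{vn/(2y)}$. The product $\prod_i(1-\theta f(X_i))$ is positive and has mean at most $e^{-n\theta\mathbb Ef(X)}$. By Markov's inequality, with probability at least $1-e^{-y}$,
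$$\overline{\log(1-\theta f(X))}\le-\theta\,\mathbb Ef(X)+y/n.$$
If also $\overline{X^2}\le v$, then (10) gives
$$\mathbb Ef(X)-\overline{f(X)}\le\frac{(B+t)y}n+\frac v{2t}=\frac{By}n+\sqrt{\frac{2vy}n}.\qquad∎$$
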